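# Order and Depth in the Hierarchical Regularization Cascade

Claude

*Autonomous unpublished manuscript*

## Abstract

The regularization cascade of Zweig and Weinshall learns $k$ related tasks through a sequence of sparse group lassos, whose incentive to share falls from level to level. We ask whether this is the right direction, and how many levels are needed. For the squared loss and orthonormal features we answer both questions with exact constants. At any depth, the best top-down cascade loses a factor $2\log k$ against the minimax risk, the same as the plain lasso. Run bottom-up, $L$ levels lose only $(2\log k)^{1/L}$, and neither another order nor joint learning of the levels does better. We then extend the bottom-up guarantee to random designs, with a sample size per task nearly linear in the number of features a single task uses. For sparse sharing patterns the cascade attains the exact minimax constant, without knowing how many tasks share each feature.

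## 1. Introduction

When many tasks are learnt together, their features are rarely shared to the same degree. One feature may serve every task, another a few dozen, and a third only one. A widely shared feature should be shrunk lightly. A private feature needs a high threshold, to keep it out of the tasks that do not use it.

The cascade of (Zweig & Weinshall, 2013) was designed for this situation. It first fits a group lasso. It then repeatedly fits what is left, moving the penalty toward the ordinary lasso. The common structure is therefore extracted first and the private structure last. In this paper we ask what this order achieves, and what is gained by each additional level.

We find that the order should be reversed. A group penalty reacts to the norm of a feature's weights, so it mistakes a strong private feature for a shared one. It then fits that feature's noise in all the other tasks, and later levels never remove this noise. If the private level comes first, it clips the large entries of the residual. A large residual norm is then real evidence of sharing.

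Previous analyses of joint learning mostly concern a single optimization problem, such as the group lasso (Lounici et al., 2011) or a sum of shared and private components (Jalali et al., 2010). The theory of double sparsity (Cai et al., 2022; Li et al., 2024) describes the support by two numbers, and its rates can exceed ours by a factor $\log k$ when sharing is uneven. Rates with a separate degree of sharing for each feature are known up to constants, for complexity penalties in the sequence model (Abramovich & Grinshtein, 2013) and for sorted penalties in multi-class classification (Levy & Abramovich, 2023). Exact adaptive constants are known for one sparse vector (Abramovich et al., 2006; Su & Candès, 2016), and these methods can be applied feature by feature when the design is orthonormal. We know of no earlier exact constant for uneven sharing in high-dimensional multi-task regression.

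Fitting residuals with changing penalties is also studied in inverse problems (Tadmor et al., 2004; Kindermann et al., 2023), mainly for convergence. A different effect of order appears in (Jenatton et al., 2011), where a leaves-to-root pass computes the proximal map of one tree-structured norm. Our upper bound borrows the principle of (Lepski, 1990): begin with the most regularized estimate, and leave it only when the data require. Our lower bounds balance the bias on strong signals against fitted noise, as (Bellec, 2018) does for a single penalty.

Our main contribution is to determine the value of order and of depth. Section 3 shows that top-down cascades cannot improve on the trade-off of the lasso. Section 4 gives the bottom-up algorithm, compares it with every other cascade on every instance, and finds the exact price of using $L$ levels. Section 5 treats random designs, and Section 6 works out two sharing patterns. All proofs are in the Appendix.

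## 2. The cascade and its risk

**Notations** There are $k\ge3$ tasks and $n$ features. The true weights form a matrix $W^*\in\mathbb R^{n\times k}$. Task $i$ observes
$$Y_i=X_iW^*_{\cdot i}+\xi_i ,$$
where $X_i\in\mathbb R^{m\times n}$ has unit columns and the $\xi_i\sim N(0,I_m)$ are independent.

Let $s_j$ be the number of nonzero entries in row $j$ of $W^*$, that is, the number of tasks sharing feature $j$. Let $p$ be the number of nonzero rows, and put
$$S=\sum_j s_j,\qquad H=\sum_{j:s_j>0}s_j\max\{1,\,2\log(k/s_j)\},\qquad \Lambda=\log(nk).$$
The norm $\|\cdot\|$ is Euclidean or Frobenius. Soft thresholding is $T_bx=\operatorname{sign}(x)(|x|-b)_+$, applied entrywise. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 2.1. Levels and their order

With $\mathbf L(W)=\frac12\sum_i\|Y_i-X_iW_{\cdot i}\|^2$ and $W^0=0$, the cascade computes
$$W^l=W^{l-1}+\operatorname*{argmin}_{\Delta}\ \mathbf L(W^{l-1}+\Delta)+a_l\|\Delta\|_{1,2}+b_l\|\Delta\|_1 \tag{1}$$
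for $l=1,\dots,L$. Here $\|\cdot\|_{1,2}$ sums the norms of the rows. In the original parametrization $a_l=\phi^l(1-\lambda^l)$ and $b_l=\phi^l\lambda^l$, with $\phi^l>0$ and $\lambda^l\in[0,1]$. We call $b_l$ the *threshold* of level $l$.

The cascade is *top-down* if $\lambda^l$ is nondecreasing, and *bottom-up* if it is nonincreasing. The coefficients $\phi^l$ are unrestricted in both cases.

### 2.2. A single feature

Until Section 5 we assume $X_i^\top X_i=I$. Then (1) separates over rows. For a row $w\in\mathbb R^k$ we observe $y=w+z$ with $z\sim N(0,I_k)$, and the residual $r^l=y-\hat w^l$ is the projection of $r^{l-1}$ onto
$$\mathcal C_l=\{r:\|T_{b_l}r\|\le a_l\}=a_lB_2+b_lB_\infty ,$$
where $B_2,B_\infty$ are the unit balls. By the closed form of the sparse group lasso (Sprechmann et al., 2011), the increment is
$$\operatorname{prox}_l(r^{l-1})=(1-\theta_l)T_{b_l}r^{l-1},\qquad \theta_l=\min\{1,\,a_l/\|T_{b_l}r^{l-1}\|\},$$
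with $\theta_l=1$ if the denominator vanishes. Hence
$$r^l_i=\operatorname{sign}(y_i)\,f_l\circ\dots\circ f_1(|y_i|),\qquad f_l(x)=x-(1-\theta_l)(x-b_l)_+ . \tag{2}$$

A *generalized cascade* is any estimator of the form (2) whose slopes $\theta_l\in[0,1]$ are arbitrary functions of $y$. This includes *joint learning*, which minimizes over all $L$ increments at once (Appendix A).

For an estimator $\hat w$ write $\mathcal E(w)=\mathbb E\|\hat w-w\|^2$. Let $R(s)$ be the supremum of $\mathcal E(w)$ over rows with at most $s$ nonzero entries, and let $R^*(s)$ be the infimum of $R(s)$ over all estimators. We use the following classical facts (Donoho et al., 1992; Donoho & Johnstone, 1994; Johnstone, 2019, Ch. 8).

- The lasso satisfies
$$\mathbb E\|T_by-w\|^2\le ke^{-b^2/2}+\sum_i\min\{w_i^2,\,1+b^2\}. \tag{3}$$
- We have $s\le R^*(s)\le s(2+2\log(k/s))$ and $R^*(k)=k$.
- As $k/s\to\infty$, $R^*(s)=(1+o(1))\,2s\log(k/s)$. This is also the asymptotic Bayes risk of a prior on $s$-sparse rows with entries bounded by $\sqrt{2\log(k/s)}$.

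## 3. Top-down cascade

By (3), a lasso with threshold $b$ pays about $b^2$ for each task that uses a feature, and at most $ke^{-b^2/2}$ for all the other tasks together. A hierarchy of penalties is meant to escape this trade-off. Our first result shows that a top-down hierarchy does not.

**Theorem 1.** *Every top-down cascade, whatever its depth and coefficients, satisfies for all $1\le s\le k$*
$$R(s)\ \ge\ s\Big(2\log\frac{k}{R(1)}-C\sqrt{\log k}\Big). \tag{4}$$

*Proof.* See Appendix B. □

If private features cost $k^{o(1)}$, then every task pays the full $(2-o(1))\log k$, even for a feature that all tasks share. Conversely, if a fully shared feature costs $o(k\log k)$, then a private feature costs $k^{1-o(1)}$, although its minimax risk is about $2\log k$.

The effect does not need unbounded weights. The proof uses one row with $s$ entries equal to $4\sqrt{\log k}$, and one row with a single entry $18\sqrt{k\log k}$.

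## 4. Bottom-up cascade

### 4.1. Cascade algorithm

We lower the thresholds geometrically. At each level we choose $a_l$ large enough that a row of pure noise is very likely to lie in $\mathcal C_l$. No information about $W^*$ is used.

---

**Algorithm 1** Bottom-up regularization cascade

**Input:** a depth $1\le L\le\log k$. **Output:** $W^L$.

1. Set $\gamma=(2\log k)^{1/L}$ and $W^0=0$.
2. For $l=1$ to $L$:
   - (a) set $b_l^2=\gamma^{L+1-l}$ and $a_l=4\sqrt k\,e^{-b_l^2/4}+4\sqrt\Lambda$;
   - (b) compute $W^l$ by (1).

---

### 4.2. Risk analysis

After level $l$, each row is within distance $a_l$ of the lasso estimate with threshold $b_l$. As long as the noise lies in the sets $\mathcal C_l$, later levels cannot increase the error. Each feature therefore receives the guarantee of the level that suits it best.

**Theorem 2.** *For every $W^*$, Algorithm 1 satisfies*
$$\big(\mathbb E\|W^L-W^*\|^2\big)^{1/2}\le\sqrt{\gamma H}+6\sqrt S+5\sqrt{p\Lambda}+1. \tag{5}$$

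One might still expect the top-down order to be much better on other signals, such as weak and widely shared ones. The next result bounds any such advantage.

**Theorem 3.** *Let $\mathcal E$ be the row risk of Algorithm 1. Let $\mathcal E'$ be that of any generalized cascade, of any depth and order, whose thresholds may depend on both $w$ and $y$. Then for every $w\in\mathbb R^k$,*
$$\mathcal E(w)\le C\big(\gamma\,\mathcal E'(w)+\Lambda\big).$$

*Proofs.* See Appendix C. □

### 4.3. Number of levels

For a single feature ($n=1$), define the *price* of not knowing the degree of sharing as
$$\Gamma=\max_{1\le s\le k}R(s)/R^*(s).$$

**Theorem 4.** *Let $\gamma=(2\log k)^{1/L}$.*

*(a) The least price of a top-down cascade, over all depths, is $2\log k+O(\sqrt{\log k})$. The lasso attains this.*

*(b) Algorithm 1 has $\Gamma\le C\gamma$, and $\Gamma\le(1+o(1))\gamma$ as $\gamma\to\infty$.*

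*(c) Every generalized cascade with at most $L$ distinct deterministic thresholds has $\Gamma\ge(1-o(1))\gamma$ as $\gamma\to\infty$.*

*Proof.* See Appendix D. □

Two bottom-up levels thus have price $(1+o(1))\sqrt{2\log k}$, which is below that of any number of top-down levels. A depth of order $\log\log k$ is necessary and sufficient for a bounded price. By (c), the leading term cannot be improved by repeating the levels or by learning them jointly.

## 5. Random designs

We now allow far fewer examples than features, so that (1) no longer separates over rows. The sample size need only scale with the number of features used by one task. It may be much smaller than $p$.

**Theorem 5.** *Let the columns of all the $X_i$ be independent and uniform on the unit sphere, independently of the noise. Fix $W^*$ with at most $d$ nonzero entries per column, where $d\ge1$, and suppose $m\ge Cd\log^4(nk)$. There is an event $\Omega$ of probability at least $1-C/(nk)$ on which every level of Algorithm 1 has a unique solution, and*
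$$\big(\mathbb E\,\|W^L-W^*\|^2\mathbf 1_\Omega\big)^{1/2}\le\sqrt{\gamma H}+7\sqrt S+5\sqrt{p\Lambda}+1. \tag{6}$$

**Corollary 6.** *Suppose $k\to\infty$, $L/\log\log k\to\infty$ and $S+p\Lambda=o(H)$. Then the squared bounds in (5) and (6) equal*
$$(1+o(1))\sum_{j:s_j>0}2s_j\log(k/s_j).$$
*No estimator has an asymptotically smaller worst-case risk over matrices with row sparsities at most $(s_j)$. This holds even if it knows the $s_j$ and an event of uniformly vanishing probability is disregarded.*

*Proofs.* See Appendix E. □

## 6. Examples

In both examples $n$ is at most polynomial in $k$, and $L/\log\log k\to\infty$. The top-down bounds refer to orthonormal designs and worst-case weights.

**A tree of tasks** In the synthetic data of (Zweig & Weinshall, 2013), the tasks are the leaves of a binary tree, and each node is a feature used by the leaves below it. For the complete tree,
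$$S=k(1+\log_2k),\qquad H=(1+o(1))S\log k .$$
If a top-down cascade has total risk below $2S\log k$, then the $k$ leaf features force $R(1)=O(\log^2k)$. By (4), its total risk is at least $(2-o(1))S\log k$. Algorithm 1 halves this. It keeps its guarantee on random designs with $O(\log^5k)$ examples per task.

**Shared and private features** Take one feature used by all tasks and $\lceil k/\log k\rceil$ private features. The same argument shows that every top-down cascade has risk at least $(2-o(1))k\log k$. Algorithm 1 has risk $O(k)$.

### 6.1. Discussion

Our results concern the squared loss with a known noise level. The lower bounds on order and depth are proved for orthonormal designs only. They do not contradict the experiments of (Zweig & Weinshall, 2013), which use the hinge loss and do not search for worst-case weights.

The optimality in Corollary 6 is relative to the degrees of sharing. An estimator that also exploits the nesting of supports in a tree may do better on that smaller class.

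## 7. Summary

We determined how the order and depth of a sparse group lasso cascade affect its ability to share. The top-down order has the price $2\log k$ of the lasso at every depth. The bottom-up order has price $(2\log k)^{1/L}$, which is optimal for $L$ levels. With slightly more than $\log\log k$ levels it reaches the exact minimax constant for sparse sharing patterns, including on random designs with few examples per task.

# Appendix: Supplementary material

## A. Elementary facts

Each $f_l$ in (2) is concave, nondecreasing and 1-Lipschitz, with $f_l(0)=0$. For $x\ge0$, direct inspection gives
$$\theta_lx\le f_l(x)\le x, \tag{7}$$
$$\min\{f_l(x),\beta\}=\min\{x,\beta\}\quad\text{if }\beta\le b_l, \tag{8}$$
$$(f_l(x)-\beta)_+\le\theta_l(x-\beta)_+\quad\text{if }\beta\ge b_l. \tag{9}$$
Let $\theta$ be the product of the slopes of any set of levels with thresholds at most $\beta$. Since $|\hat w_i|=|y_i|-|r_i^L|$, (7) and (9) imply
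$$|\hat w_i|\ge(1-\theta)(|y_i|-\beta)_+\quad\text{for all }i. \tag{10}$$

Put
$$\rho(b)=\mathbb E(|z_1|-b)_+^2=\sqrt{2/\pi}\,e^{-b^2/2}\int_0^\infty x^2e^{-bx-x^2/2}dx.$$
Restricting the integral to $x\le1/(1+b)$, or dropping $e^{-bx}$, gives
$$c(1+b)^{-3}e^{-b^2/2}\le\rho(b)\le e^{-b^2/2}. \tag{11}$$
The function $\|T_bz\|$ is 1-Lipschitz, so Gaussian concentration gives, for $x\ge0$,
$$\mathbb P\big(\|T_bz\|>\sqrt k\,e^{-b^2/4}+x\big)\le e^{-x^2/2}. \tag{12}$$

**Joint learning** Order the levels by increasing threshold. At the joint optimum, increment $l$ lies in the normal cone of $\mathcal C_l$ at the final residual $r$. If $a_l>0$, it equals $\nu_lT_{b_l}r$ for some $\nu_l\ge0$. When all $a_l>0$, therefore,
$$|y_i|=|r_i|+\sum_l\nu_l(|r_i|-b_l)_+ .$$
Inverting this relation gives (2) with $\theta_1\cdots\theta_l=(1+\nu_1+\dots+\nu_l)^{-1}$. A level with $a_l=0$ imposes $|r_i|\le b_l$ and acts only where equality holds, which corresponds to $\theta_l=0$.

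## B. Proof of Theorem 1

**Lemma 7.** *Consider a top-down cascade, a level $l$ and $\kappa>1$. If $y\notin\kappa\mathcal C_l$, then*
$$|\hat w_i|\ge(1-1/\kappa)(|y_i|-\kappa b_l)_+\quad\text{for all }i.$$

*Proof.* For $t<l$, the top-down order means $b_ta_l\le b_la_t$. So $b_t>\kappa b_l$ implies $a_t\ge\kappa a_l$, and hence $\mathcal C_t\supseteq\kappa\mathcal C_l$. (If $b_l=0$, all earlier thresholds vanish and there is no such $t$.)

Let $t<l$ be the last level with $b_t>\kappa b_l$ and $\theta_t<1$, or let $t=0$ if there is none. Then $r^t$ lies on the boundary of $\mathcal C_t$, or equals $y$. In both cases it is not in the interior of $\kappa\mathcal C_l$.

Put $\theta=\theta_{t+1}\cdots\theta_l$. By (7), $|r^l|\ge\theta|r^t|$ entrywise. Since $r^l\in\mathcal C_l$, we get $\theta r^t\in\mathcal C_l$, which forces $\theta\le1/\kappa$. Every factor of $\theta$ that is less than 1 belongs to a level with threshold at most $\kappa b_l$. The claim now follows from (10). □

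Let $\bar a=6\sqrt{k\log k}$. Let $b$ be the minimum of $\sqrt{2\log k}$ and the thresholds of the levels with $a_l\le\bar a$.

**A shared feature** Let $w_i=4\sqrt{\log k}$ for $i\le s$, and $w_i=0$ otherwise. With probability at least $1-1/k$ we have $\|z\|_\infty\le2\sqrt{\log k}$. On this event $\|y\|\le\bar a$, so levels with $a_l>\bar a$ do nothing, and (8) gives $r_i^L\ge b$ for $i\le s$. We always have $r_i^L\ge-|z_i|$. Hence
$$\mathbb E(w_i-\hat w_i)=\mathbb E\,r^L_i\ge b(1-1/k)-k^{-1/2}\ge b-2,$$
and so $R(s)\ge s(b^2-4b)$.

**A private feature** It remains to show
$$b^2\ge2\log(k/R(1))-C\sqrt{\log k}. \tag{13}$$
If $b=\sqrt{2\log k}$, this follows from $R(1)\ge1$. Otherwise $b=b_l$ for a level with $a_l\le\bar a$. Take $w=(3\bar a,0,\dots,0)$ and $\kappa=1+1/\log k\le2$.

If $z_1\ge0$, then $y_1>\kappa(a_l+b_l)$, so Lemma 7 applies. This event has probability $1/2$ and is independent of $z_2,\dots,z_k$. Using (11) and $(\kappa b)^2\le b^2+6$, we obtain
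$$R(1)\ge\frac{(k-1)\rho(\kappa b)}{2(1+\log k)^2}\ge\frac{c\,ke^{-b^2/2}}{(\log k)^{7/2}} .$$
Taking logarithms proves (13). □

## C. Proofs of Theorems 2 and 3

**Lemma 8.** *Algorithm 1 satisfies $\sqrt{\mathcal E(0)}\le(nk)^{-3}$, and for every row $w$ and level $l$,*
$$\sqrt{\mathcal E(w)}\le\big(\mathbb E\|T_{b_l}y-w\|^2\big)^{1/2}+a_l+(nk)^{-3}.$$

*Proof.* The first $l$ thresholds are at least $b_l$, so (8) gives $r^l-T_{b_l}r^l=y-T_{b_l}y$. Hence $\hat w^l=T_{b_l}y-T_{b_l}r^l$, and $\|\hat w^l-T_{b_l}y\|\le a_l$.

Next, $\hat w^t-w=z-r^t$. Projections are nonexpansive, so
$$\|z-r^t\|\le\|z-r^{t-1}\|+\operatorname{dist}(z,\mathcal C_t). \tag{14}$$
The last distance equals $(\|T_{b_t}z\|-a_t)_+$. Integrating (12) bounds its second moment by $2e^{-8\Lambda}$. The sum of all $L$ distances thus has root mean square at most $\sqrt2L(nk)^{-4}\le(nk)^{-3}$. Sum (14) over $t>l$, or over all $t$ when $w=0$. □

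For $0\le u\le2\log k$, let $l(u)$ be the last level with $b_l^2\ge u$. The geometric spacing gives
$$u\le b_{l(u)}^2\le\gamma\max\{1,u\}. \tag{15}$$

**Proof of Theorem 2.** For $s\ge1$ take $l=l(2\log(k/s))$, so that $ke^{-b_l^2/2}\le s$. Lemma 8 and (3) give
$$\sqrt{R(s)}\le\sqrt s\,b_l+6\sqrt s+5\sqrt\Lambda. \tag{16}$$
Apply (15) and Minkowski's inequality over the rows. The zero rows contribute at most 1. □

**Proof of Theorem 3.** The case $w=0$ follows from Lemma 8. Otherwise, since $\rho$ decreases continuously from 1 to 0, we can choose $b\ge0$ with
$$Q:=\sum_i\min\{|w_i|,1+b\}^2=k\rho(b).$$
Take $l=l(\min\{2b^2,2\log k\})$. By (11), $ke^{-b_l^2/2}\le1+CQ$. By (15), $1+b_l^2\le3\gamma(1+b)^2$. Lemma 8 and (3) now give $\mathcal E(w)\le C(\gamma Q+\Lambda)$. As $\gamma\le2\Lambda$, it suffices to show $Q\le C(\mathcal E'(w)+1)$.

Let $\hat w$ be the competing estimator and $f$ its composed map in (2). This map is concave with slopes in $[0,1]$. Let $\beta\in[0,\infty]$ be a point where its slope crosses $1/2$. Then
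$$f(x)\ge\tfrac12\min\{x,\beta\},\qquad x-f(x)\ge\tfrac12(x-\beta)_+ .$$
Changing signs of coordinates, assume $w\ge0$, and put $\zeta=-z$. For $\zeta_i>0$,
$$w_i-\hat w_i\ge\begin{cases}\zeta_i+\frac12\min\{w_i-\zeta_i,\beta\},&y_i\ge0,\\ w_i+\frac12(\zeta_i-w_i-\beta)_+,&y_i<0.\end{cases}$$
In both cases this is at least $\frac12(\zeta_i-\beta)_+$. If $\zeta_i\ge1$, it is also at least $\frac12\min\{w_i,1+\beta\}$.

Considering $\beta\le b$ and $\beta>b$ separately, we obtain $\|\hat w-w\|^2\ge\frac14\min\{V,U\}$, where
$$V=\sum_i(\zeta_i-b)_+^2,\qquad U=\sum_i\mathbf 1\{\zeta_i\ge1\}\min\{w_i,1+b\}^2 .$$
Since $U\le Q$ and $\mathbb EU\ge0.15Q$, we have $\mathbb P(U\ge Q/20)\ge0.1$.

Also $\mathbb EV=Q/2$, and $\sqrt V$ is 1-Lipschitz in $\zeta$, so it has variance at most 1. Thus $\mathbb P(V\ge Q/20)\ge0.95$ once $Q$ exceeds an absolute constant. In that case $\mathcal E'(w)\ge cQ$. □

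## D. Proof of Theorem 4

**(a)** By (3), the lasso with $b^2=2\log k$ has $R(s)\le s(2+2\log k)$, so its price is at most $2+2\log k$. Conversely, suppose a top-down cascade has $\Gamma\le2\log k$. Then $R(1)\le C\log^2k$, and (4) with $s=k$ gives $\Gamma\ge2\log k-C\sqrt{\log k}$.

**(b)** Here $\Lambda=\log k$. The facts in Section 2.2 imply
$$R^*(s)\ge cs\max\{1,2\log(k/s)\}\quad\text{and}\quad R^*(s)\ge c\log k.$$
So the last two terms of (16) are $O(\sqrt{R^*(s)})$, and (15) gives $\Gamma\le C\gamma$.

Now let $\gamma\to\infty$. If the level in (16) is $l=L$, then $sb_l^2=\gamma s\le\gamma R^*(s)$. If $l<L$, then $2\log(k/s)>b_{l+1}^2\ge\gamma\to\infty$, so
$$sb_l^2\le2\gamma s\log(k/s)=(1+o(1))\gamma R^*(s).$$

**(c)** Fix $\kappa\in(1,2)$. We may assume $\Gamma<\infty$. Put $G=\max\{\Gamma,G_0\}$, where $G_0$ is a large constant depending only on $\kappa$.

By (8), $r^L_i\ge\min\{y_i,b_{\min}\}$, where $b_{\min}$ is the least threshold. Letting all entries of $w$ tend to $+\infty$ gives $R(k)\ge kb_{\min}^2$. Hence $b_{\min}^2\le G$.

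*Claim. If $G\le\beta^2\le(2\log k)/\kappa$, then some threshold satisfies $\beta^2<b_l^2<\kappa^8G\beta^2$.*

Suppose not. Let $s=\lceil ke^{-\kappa\beta^2/2}\rceil$ and $\tau=\kappa\sqrt G\beta$. For $G_0$ large, $s\le2ke^{-\kappa\beta^2/2}\le k/2$, and
$$R(s)\le Gs(2+\kappa\beta^2)\le s\tau^2\le s\kappa^2\beta^4. \tag{17}$$
Let the first $s$ entries of $w$ equal $M$, and let the others vanish. For one of the first $s$ coordinates, say the first, $\mathbb E(r_1^L-z_1)^2\le\tau^2$, and so $\mathbb Er_1^L\le\tau$. The negative part of $r_1^L$ is at most that of $y_1$, so $\mathbb E|r^L_1|\le\kappa\tau$ for large $M$. By Markov's inequality,
$$\mathbb P(|r_1^L|\le\kappa^2\tau)\ge1-1/\kappa.$$

Let $N$ count the indices $i>s$ with $|z_i|\ge\beta+1$. It is binomial, with mean
$$\mu\ge cke^{-(\beta+2)^2/2}\ge cs\,e^{(\kappa-1)\beta^2/2-2\beta},$$
and $\mathbb P(N<\mu/2)\le4/\mu$. For large $G_0$ and $M$, the events
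$$|r_1^L|\le\kappa^2\tau,\qquad y_1\ge\kappa^3\tau,\qquad N\ge\mu/2$$
therefore hold together with probability at least $\frac12(1-1/\kappa)$.

Let $\theta$ be the product of the slopes of all levels with $b_l\le\beta$. By assumption, all other thresholds are at least $\kappa^3\tau$. Tracking $\min\{|r_1^l|,\kappa^3\tau\}$ with (7) and (8) gives $|r_1^L|\ge\theta\kappa^3\tau$ on our event. Hence $\theta\le1/\kappa$, and by (10) the squared error is at least $(1-1/\kappa)^2N$. Thus
$$R(s)\ge\tfrac14(1-1/\kappa)^3\mu.$$
This contradicts (17) when $G_0$ is large, which proves the claim.

Put $q=\kappa^8G$. If $q^L\le(2\log k)/\kappa$, then each of the $L+1$ disjoint intervals
$$[0,q],\ (q,q^2),\ \dots,\ (q^L,q^{L+1})$$
contains a squared threshold. This is impossible, so $\max\{\Gamma,G_0\}>\gamma/\kappa^9$. Let $\gamma\to\infty$, and then $\kappa\downarrow1$. □

## E. Proofs of Theorem 5 and Corollary 6

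We solve the cascade on a candidate support and then verify optimality, as in (Wainwright, 2009). Interference between features is controlled by leaving one column out, as in (El Karoui et al., 2013).

Let $x_{ji}$ be column $j$ of $X_i$, and put $Z_{ji}=\langle x_{ji},\xi_i\rangle$. Each row of $Z$ is standard normal. So the row-wise cascade $\tilde W^l$ applied to $W^*+Z$ satisfies (5). Call an event *likely* if it fails with probability at most $C/(nk)$. It suffices to show that uniqueness and the bound $\|W^L-\tilde W^L\|\le\sqrt S$ are likely.

Let $\epsilon=1/(2\sqrt\Lambda)$ and $b_l'=b_l-\epsilon>0$. Then $e^{-b_l'^2/4}\le2e^{-b_l^2/4}$ and $a_1+b_1+\epsilon\le10\sqrt\Lambda$. By Gaussian tails and (12), it is likely that
$$\max_{j,i}|Z_{ji}|\le2\sqrt\Lambda,\qquad\|T_{b_l'}Z_{j\cdot}\|\le a_l/2\quad\text{for all }j,l. \tag{18}$$
We assume (18) from now on.

**Candidate support** Say that level $l$ is *open* for row $j$ if $a_l\le20\sqrt{s_j\Lambda}$, and *closed* otherwise. Level 1 is open for every nonzero row. Let $A$ consist of the support of $W^*$ and the pairs $(j,i)$ with $|Z_{ji}|>b'_l$ for some level $l$ open for $j$. Write $A_i=\{j:(j,i)\in A\}$.

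For row $j$, consider the perturbed recursion
$$r^0=W^*_{j\cdot}+Z_{j\cdot},\qquad r^l=r^{l-1}-\operatorname{prox}_l(r^{l-1}+h^l),\qquad\|h^l\|_\infty<\epsilon. \tag{19}$$
We claim that its increments are supported in $A$.

Each nonzero entry of an increment has the sign of $r_i^{l-1}$ and size at most $(|r_i^{l-1}|-b_l')_+$. So $|r_i^l|$ is nonincreasing in $l$. Also $r^1+h^1\in\mathcal C_1$, which gives $\|r^1\|_\infty\le10\sqrt\Lambda$. At a closed level, therefore,
$$\|T_{b_l}(r^{l-1}+h^l)\|\le a_l/2+10\sqrt{s_j\Lambda}<a_l. \tag{20}$$
At an open level, every $(j,i)\notin A$ satisfies
$$|r_i^{l-1}+h_i^l|<b_l. \tag{21}$$
These two inequalities prove the claim.

**Size and conditioning** A uniform unit vector $x\in\mathbb R^m$ satisfies
$$\mathbb P(|\langle x,v\rangle|>t\|v\|)\le2e^{-mt^2/2}\quad\text{for fixed }v. \tag{22}$$
It is likely that $m/2\le\|\xi_i\|^2\le m(1+1/\Lambda)$ for all $i$. Given such $\xi_i$, the $Z_{ji}$ are independent. If $l$ is open for $j$, then
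$$\mathbb P(|Z_{ji}|>b_l'\mid\xi_i)\le Ce^{-b_l^2/2}\le Cs_j\Lambda/k .$$
Apply this to the smallest open threshold of each row. Since $S\le kd$, Chernoff's bound shows it is likely that $|A_i|\le K:=Cd\Lambda$ for all $i$.

Now condition on $\xi$ and $Z$, which fixes $A$. We can write
$$x_{ji}=Z_{ji}\xi_i/\|\xi_i\|^2+x_{ji}^\perp.$$
The $x_{ji}^\perp$ are independent and uniform on spheres in $\xi_i^\perp$, with squared radii in $[1-8\Lambda/m,1]$.

For $K\le m-1$, the Gram matrix of at most $K$ independent uniform unit vectors in $\mathbb R^{m-1}$ is within $C\sqrt{K/m}$ of the identity in operator norm, except with probability $2e^{-K}$ (Vershynin, 2012, Theorem 5.58). The components along $\xi_i$ and the radii add at most $CK\Lambda/m$. Let $F_i$ be the restriction of $X_i^\top X_i-I$ to $A_i$. It is therefore likely that
$$\|F_i\|_{\rm op}\le\delta:=C\sqrt{K/m}\le c_0\Lambda^{-3/2}\quad\text{for all }i. \tag{23}$$
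We can make $c_0$ as small as needed through the constant in the bound on $m$. In particular $L\delta\le1/2$.

**Restricted cascade** Run (1) with increments confined to $A$, and let $e^l$ be $W^*$ minus the resulting estimate. Let $F$ act on column $i$ by $F_i$, and let $Z_A$ be $Z$ with the entries outside $A$ set to zero. Up to a constant, the loss is $\frac12\langle e,(I+F)e\rangle+\langle Z_A,e\rangle$. The optimality condition is
$$e^l=e^{l-1}-\operatorname{prox}_l(e^{l-1}+Z_A+Fe^l). \tag{24}$$
This defines a unique sequence for any symmetric family $F$ obeying (23). We need two of its properties.

First, let $g^l=(I+F)e^l+Z_A$. It is a subgradient of the penalty at the increment $\Delta^l$, so $g^l_{ji}\Delta^l_{ji}\ge0$ and $|g^1_{ji}|\le10\sqrt\Lambda$. Since $g^{l-1}=g^l+(I+F)\Delta^l$, the quantity $\langle g^l_{\cdot i},(I+F_i)^{-1}g^l_{\cdot i}\rangle$ is nonincreasing in $l$ for each task. Hence
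$$\|e^l_{\cdot i}\|\le C\sqrt{K\Lambda}\qquad(l\ge1). \tag{25}$$
If row and column $j$ of $F_i$ vanish, then $|g_{ji}^l|$ itself is nonincreasing, and $|e^l_{ji}|\le12\sqrt\Lambda$ for $l\ge1$.

Second, let $\bar e^l$ be the sequence for another such family $\bar F$. Both $\operatorname{prox}_l$ and $I-\operatorname{prox}_l$ are nonexpansive, so
$$\|e^l-\bar e^l\|\le\|e^{l-1}-\bar e^{l-1}\|+\delta\|e^l-\bar e^l\|+\|(F-\bar F)\bar e^l\|.$$
Summing and using $L\delta\le1/2$, we get
$$\max_{l\ge1}\|e^l-\bar e^l\|\le2L\max_{l\ge1}\|(F-\bar F)\bar e^l\|. \tag{26}$$

**Interference** Define $h^l_{\cdot i}=(X_i^\top X_i-I)e^l_{\cdot i}$ on all $n$ coordinates. Fix $(j,i)$. Obtain $\bar F$ by setting row and column $j$ of $F_i$ to zero, with $\bar F=F$ if $j\notin A_i$. Put
$$v^l=\sum_{j'\ne j}\bar e^l_{j'i}x_{j'i},$$
and set $v^l=0$ if $\bar F$ violates (23).

Conditionally on $\xi$ and $Z$, the vector $v^l$ is independent of $x_{ji}^\perp$. By (25), $\|v^l\|\le C\sqrt{K\Lambda}$. Apply (18) to the component of $x_{ji}$ along $\xi_i$, and (22) in dimension $m-1$ to $x_{ji}^\perp$. It is then likely that, for all $j,i,l$,
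$$|\langle x_{ji},v^l\rangle|\le C\sqrt{\Lambda/m}\,\|v^l\|\le C\Lambda\delta .$$

If $j\notin A_i$, this inner product is $h^l_{ji}$. If $j\in A_i$, then
$$\|(F-\bar F)\bar e^l\|\le|\langle x_{ji},v^l\rangle|+12\delta\sqrt\Lambda\le C\Lambda\delta,$$
and (26) gives
$$|h_{ji}^l|\le|\langle x_{ji},v^l\rangle|+\delta\|e^l-\bar e^l\|\le C\Lambda\delta.$$
In both cases $|h^l_{ji}|<\epsilon$ when $c_0$ is small.

**Removing the restriction** Run (19) with these $h^l$. Its increments are supported in $A$, so by induction they equal the increments in (24). Hence, on all coordinates,
$$\Delta^l=\operatorname{prox}_l(e^{l-1}+Z+h^l).$$
This is the optimality condition of the unrestricted problem (1).

Every minimizer of (1) has the same fitted values, and hence the same gradient. The strict inequalities (20) and (21) force it to be supported in $A$. There the loss is strictly convex by (23), so the minimizer is unique.

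Finally take $\bar F=0$. By (19) with $h^l=0$, we have $\bar e^l=W^*-\tilde W^l$. By (18) and (14), the error of each row is nonincreasing in $l$. It vanishes for zero rows. For any other row, after level 1 it is at most
$$\sqrt{s_j}(b_1+2\sqrt\Lambda)+\tfrac32a_1\le C\sqrt{s_j\Lambda}.$$
Now (26), (23) and $L\le\Lambda$ give
$$\|W^L-\tilde W^L\|\le CL\delta\sqrt{S\Lambda}\le\sqrt S .$$
This proves Theorem 5. □

**Proof of Corollary 6.** The upper bound follows from $\gamma\to1$ and $|H-\sum_j2s_j\log(k/s_j)|\le S$.

For the lower bound, fix $\eta>0$. Give each row with $k/s_j$ above a large constant, independently, the prior from Section 2.2, with Bayes risk at least $(1-\eta)2s_j\log(k/s_j)$. Set the other rows to zero. They account for only $O(S)=o(H)$ of $H$.

Once the designs and all other rows are revealed, $W^*_{j\cdot}+Z_{j\cdot}$ is sufficient for row $j$. The total Bayes risk is therefore at least $(1-\eta-o(1))H$.

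Under this prior $\|W^*\|^2\le H$. Projecting an estimator onto that ball does not increase its loss, and bounds the loss by $4H$. Disregarding an event of vanishing probability thus changes the bound by $o(H)$. Let $\eta\downarrow0$. □
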